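# How Many Averages Does Long-term Fairness Need? Tight Regret Bounds for Linear Utilities under Power-law Bursts

Claude

*Autonomous unpublished manuscript*

***Abstract*—FairRIC assigns virtualized base stations to shared processors using prices computed from one running average of past utilities. Its long-term $\alpha$-fairness regret bound contains a term $\mathcal O(T^{\omega-1})$ attributed to the environment. We determine how far this term can be reduced when utilities are linear and the benchmark's utility, summed over any $\ell$ consecutive slots, deviates from its mean by at most $\ell^\omega$, with $1/2<\omega<1$. The minimax regret is $\Theta(T^{-1/2}+T^{2\omega-2})$, so the term can be squared, and no more. FairRIC misses this rate when $\omega>2/3$, where its worst-case regret is $\Theta(T^{-2(1-\omega)/(2-\omega)})$. More generally, for every fixed $K$ we find the optimal regret exponent among schedulers that keep FairRIC's primal step and mix the prices of $K$ moving averages with concave window schedules. In this family, for $\omega\ge3/4$, $\Theta(\log\log T)$ averages are necessary and sufficient for the minimax rate. The lower bounds use only two base stations and two processors.**

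## I. Introduction

In O-RAN, several virtualized base stations (vBSs) can share a pool of processing units (PUs). Their loads are bursty, so the assignment must be revised every slot, whereas fairness is judged on utilities averaged over the whole horizon. No policy has vanishing fairness regret against unrestricted perturbations [3]. Guarantees therefore depend on how strongly the environment fluctuates.

Aslan et al. [1] address this problem with FairRIC. Its dual step has a closed form: the price of a vBS is its running average utility raised to the power $-\alpha$. This needs one stored average per vBS. For linear utilities, the stated regret is $\mathcal O(T^{-1/2}+T^{\omega-1})$, where $\omega$ measures the severity of the perturbations. The second term is regarded there as outside the scheduler's control.

However, that term is a covariance between the environment and the scheduler's own prices. It therefore depends on how the scheduler remembers the past. This matters when bursts occur on many time scales at once, as in self-similar traffic [4].

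This paper quantifies that dependence, for linear utilities and bursts of size at most $\ell^\omega$ on every interval of length $\ell$. We first show that every policy has worst-case regret $\Omega(T^{-1/2}+T^{2\omega-2})$. Our main result is a stronger lower bound for schedulers that use FairRIC's primal step with $K$ moving averages, as defined in Sec. II. Whatever the weights and windows, their worst-case regret is $\Omega(K^{-2}T^{\zeta_K-1})$, where

$$\zeta_K=\frac{1}{1+2(\kappa+\kappa^2+\dots+\kappa^K)},\qquad \kappa=\frac{1-\omega}{\omega}. \tag{1}$$

The exponents $\zeta_K$ decrease strictly to $2\omega-1$. We match the larger of the two lower bounds for every fixed $K$. We also attain the minimax rate with $\mathcal O(\log\log T)$ averages, without knowing $\omega$. Table I gives two examples.

TABLE I: Order of the worst-case regret. All columns after the bound of [1] are tight.

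| $\omega$ | Bound in [1] | FairRIC | Best with $K=2$ | Best with $K=3$ | Best policy |
|---|---|---|---|---|---|
| $3/4$ | $T^{-1/4}$ | $T^{-2/5}$ | $T^{-8/17}$ | $T^{-26/53}$ | $T^{-1/2}$ |
| $4/5$ | $T^{-1/5}$ | $T^{-1/3}$ | $T^{-5/13}$ | $T^{-21/53}$ | $T^{-2/5}$ |

## II. System Model & Problem Statement

**Notation.** We write $a_{1:t}=\sum_{\tau\le t}a_\tau$ and $\bar a=a_{1:T}/T$. Powers of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. Positive constants $c,C$ may change between occurrences. They and the asymptotic notation may depend on the fixed model parameters, but not on $T$, and not on $K$ unless $K$ is declared fixed. Proofs are in the appendix.

**Background.** We use the model of [1]. There are $I$ vBSs and $J$ PUs. The set of fractional assignments is

$$\mathcal X^c=\Big\{x\in[0,1]^{IJ}:\ \sum\nolimits_jx_{ij}=1\ \ \forall i\Big\},$$

and $\mathcal X^d$ is the set of its binary points. In slot $t$ the scheduler chooses $x_t\in\mathcal X^d$ and then observes the utility function $u_t$.

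The functions are fixed in advance. They are linear with uniformly bounded coefficients, and map $\mathcal X^c$ into $[u_{\min},u_{\max}]^I$, where $0<u_{\min}\le1\le u_{\max}$. As in [1], the utility of a vBS may depend on the whole assignment.

Fix $\alpha>0$. Let $F_\alpha(u)=\sum_i(u_i^{1-\alpha}-1)/(1-\alpha)$, with $F_1(u)=\sum_i\log u_i$. The fairness regret is

$$\mathcal R_T=F_\alpha\big(\bar u(x^\star)\big)-F_\alpha\Big(\frac1T\sum_{t=1}^Tu_t(x_t)\Big),\qquad x^\star\in\arg\max_{x\in\mathcal X^c}F_\alpha(\bar u(x)).$$

**Burstiness.** Fix $\omega\in(1/2,1)$. A sequence is *$\omega$-regular at $x$* if

$$\Big\|\sum_{t\in S}\big(u_t(x)-\bar u(x)\big)\Big\|_\infty\le|S|^\omega\quad\text{for every interval }S\subseteq\{1,\dots,T\}. \tag{2}$$

This is a deterministic traffic envelope in the spirit of [5], with $\omega$ playing the role of a Hurst exponent.

Our upper bounds hold on the class $\mathcal U_\omega$ of sequences that are $\omega$-regular at some benchmark $x^\star$. Our lower bounds use a smaller class $\mathcal H_\omega$, in which $I=J=2$, utilities lie in $[1/2,3/2]$, and (2) holds at *every* $x$.

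A **$K$-window scheduler** consists of the following two steps.

*1) Primal Step:* Start from the uniform assignment $\hat x_1$. Given prices $p_t\in\mathbb R^I_{>0}$, let $g_t=\nabla(p_t^\top u_t)$ and set

$$\hat x_{t+1,ij}=\frac{\exp(g_{1:t,ij}/\eta_{1:t})}{\sum_{j'}\exp(g_{1:t,ij'}/\eta_{1:t})},\qquad\eta_{1:t}=\eta\sqrt{\sum_{\tau\le t}\|g_\tau\|_\infty^2}. \tag{3}$$

Here $\eta>0$ is the constant used in [1]. The decision $x_t$ is sampled with mean $\hat x_t$, independently across slots.

For every gradient sequence and every $x\in\mathcal X^c$, this update satisfies $\sum_tg_t^\top(x-\hat x_t)\le C(\sum_t\|g_t\|_\infty^2)^{1/2}$; see [2, Lemma 4.2] and [1, Sec. II]. Writing $z_t=u_t(\hat x_t)$, bounded prices therefore give

$$\mathcal R_T^x\doteq\sum_{t=1}^Tp_t^\top\big(u_t(x^\star)-z_t\big)\le C\sqrt T. \tag{4}$$

*2) Dual Step:* Keep $K$ averages, initialized at $\phi_1^k=\mathbf 1$, and set

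$$\phi^k_{t+1}=\phi^k_t+\frac{z_t-\phi^k_t}{N_t^k},\qquad p_t=\sum_{k=1}^Kw_k(\phi_t^k)^{-\alpha}. \tag{5}$$

The weights are positive and sum to one. Each window schedule $t\mapsto N_t^k$ is nondecreasing and concave, with $N_0^k=0$ and $N_1^k=1$. In particular, $1\le N_t^k\le t$ and $N^k_{t+1}-N^k_t\le N^k_t/t$ for $t\ge1$. Weights and windows may be tuned to $T$, $\omega$ and $\alpha$.

Taking $K=1$ and $N_t=t$ gives FairRIC [1, Alg. 1], started from the uniform assignment and unit prices, with dual variable $\theta_t=-p_t$. Taking $N_t=\min\{t,N\}$ gives an exponential moving average with a warm start.

The exponent in (2) is consistent with that of [1]. The residual term there is

$$\Sigma_T=\frac1T\sum_t\theta_t^\top\big(u_t(x^\star)-\bar u(x^\star)\big).$$

FairRIC has $\|\theta_{t+1}-\theta_t\|\le C/t$, so (2) and summation by parts give $\Sigma_T=\mathcal O(T^{\omega-1})$.

## III. Lower Bounds

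We begin with a limit that applies to all policies.

**Theorem 1.** For every $T\ge2$ and every online policy, possibly randomized, some sequence in $\mathcal H_\omega$ gives

$$\mathbb E[\mathcal R_T]\ge c\big(T^{-1/2}+T^{2\omega-2}\big).$$

The next theorem is the main result.

**Theorem 2.** For every $T\ge2$, every $K\ge1$ and every $K$-window scheduler, some sequence in $\mathcal H_\omega$ gives

$$\mathbb E[\mathcal R_T]\ge c\,K^{-2}\,T^{\zeta_K-1},$$

where $\zeta_K$ is defined in (1) and $c$ depends only on $\alpha$, $\omega$ and $\eta$.

**Discussion.** The instance behind Theorem 2 offers the scheduler transfers of utility between two vBSs, at an exchange rate that follows the scheduler's own prices. Small deviations from this rate steer the primal step into an oscillation. External bursts oscillate with the same period, one eighth of a cycle behind the scheduler's utilities. The scheduler then gives away a vBS's utility when it is cheap and buys it back when it is expensive. The static uniform assignment avoids this loss.

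An average whose window is comparable to the period counteracts the loss. However, each average protects only a limited range of periods. A counting argument on the weights finds a period that all $K$ averages leave exposed.

It matters that (2) holds on every scale. If its right side is relaxed to $T^\omega$, every policy has worst-case regret $\Omega(T^{\omega-1})$, as Appendix B also shows. Note too that Theorem 2 concerns the family (3), (5). It is not a lower bound for arbitrary algorithms that store $K$ numbers.

## IV. Matching Schedulers

Choose real numbers $n_1,\dots,n_K$ with $n_1=1$ and $n_{k+1}\ge2n_k$, and set

$$N_t^k=1+\frac{t-1}{n_k}\quad(t\ge1),\qquad w_k=\frac{1/n_k}{\sum_j1/n_j}. \tag{6}$$

The first average is FairRIC's. The others have shorter memories and smaller weights.

**Proposition 1.** Suppose the utilities are $\omega$-regular at $x^\star$ and the prices follow (5), (6). For any deterministic online rule producing $\hat x_t$, and any $1=\nu_0\le\nu_1\le\dots\le\nu_K$,

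$$T\,\mathbb E[\mathcal R_T]\le\mathcal R_T^x+C\Big(\Lambda^2T^{2\omega-1}+K(T/\nu_K)^\omega+K\log(2T)\Big),$$

where

$$\Lambda=\sum_{l=1}^Kl\Big(\sqrt{n_l}\,\nu_{l-1}^{-\omega}+\frac{\nu_l^{1-\omega}}{\sqrt{n_l}}\Big).$$

The numbers $\nu_l$ appear only in the analysis. Alg. 1 is a choice of (6) that does not depend on $\omega$.

**Algorithm 1** Fair Assignment with Multiple Windows

```
Require: I, J, α > 0, T ≥ 2
1: K = ⌈log₂ log₂ T⌉ + 2
2: n_1 = 1, and n_k = 2^(2^(k−2)) for k = 2, ..., K
3: Set the windows and weights with (6)
4: for t = 1 to T do
5:     Sample x_t from x̂_t, then observe u_t
6:     Compute x̂_{t+1} with (3)
7:     Update the K averages and p_{t+1} with (5)
8: end for
```

**Theorem 3.** On $\mathcal U_\omega$, the following hold.

(i) Alg. 1 has $\mathbb E[\mathcal R_T]\le C(T^{-1/2}+T^{2\omega-2})$.

(ii) For every fixed $K$, a $K$-window scheduler tuned to $T$ and $\omega$ has $\mathbb E[\mathcal R_T]\le C(T^{-1/2}+T^{\zeta_K-1})$. For $K=1$ this scheduler is FairRIC.

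**Corollary 1.** Take $I=J=2$ and the utility range $[1/2,3/2]$. On both $\mathcal H_\omega$ and $\mathcal U_\omega$:

(i) The minimax expected regret is $\Theta(T^{-1/2}+T^{2\omega-2})$.

(ii) For fixed $K$, the best $K$-window scheduler has worst-case expected regret $\Theta(T^{-1/2}+T^{\zeta_K-1})$. That of FairRIC is $\Theta(T^{-1/2}+T^{-2(1-\omega)/(2-\omega)})$.

(iii) The number of windows needed for the minimax order is one if $\omega\le2/3$, a constant larger than one if $2/3<\omega<3/4$, and $\Theta(\log\log T)$ if $\omega\ge3/4$.

**Discussion.** FairRIC has the optimal order among single-window schedulers, so retuning its window cannot close the gap. Additional windows move the threshold at which bursts begin to slow learning from $\omega=2/3$ to $\omega=3/4$. No policy moves it further.

**Practical considerations.** Every update in Alg. 1 is in closed form. Seven averages per vBS cover $T\le2^{32}$, which is about 49 days of 1 ms slots. Our results concern worst-case orders, and we have not evaluated the constants on traffic traces.

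## V. Adding Long-term Constraints

As in [1, Sec. III], suppose that a fixed number of linear constraint functions with bounded coefficients, collected in a vector $f_t$, is revealed after each decision. The benchmark $x^\star$ now maximizes fairness over the set $\{x\in\mathcal X^c:f_t(x)\le0\ \forall t\}$, assumed nonempty. The violation is $\mathcal V_T=\|[\sum_tf_t(x_t)]_+\|$.

We use a result of Sinha and Vaze [6]. Consider adaptively chosen convex, uniformly Lipschitz costs and constraints on a compact convex set, with some point feasible in all rounds. Their deterministic policy has regret $\mathcal O(\sqrt T)$ against every such point. For each constraint, its sum of per-round positive violations is $\mathcal O(\sqrt T\log T)$.

**Theorem 4.** Suppose the utilities are $\omega$-regular at the constrained benchmark. Replace (3) in Alg. 1 by the policy of [6], run on the costs $-p_t^\top u_t$. Then

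$$\mathbb E[\mathcal R_T]\le C(T^{-1/2}+T^{2\omega-2}),\qquad\mathbb E[\mathcal V_T]\le C\sqrt T\log T.$$

In the worst case the regret order is optimal, and every policy with discrete decisions has $\mathbb E[\mathcal V_T]=\Omega(\sqrt T)$.

**Discussion.** With violation $\mathcal O(T^{3/4})$, [1, Theorem 3] states regret $\mathcal O(T^{-1/4}+T^{\omega-1})$. The improvements in the first regret term and in the violation are due to [6]. The improvement in the second regret term comes from the dual step.

## VI. Literature Review

**Online learning and fairness.** Si Salem et al. [3] introduced the horizon-fair regret used here. They proved that it cannot vanish without restrictions, and gave upper bounds linear in two measures of perturbation severity. The O-RAN algorithms of [1], [2] build on their analysis. The two-phase part of Theorem 1 is a quantitative version of the arguments in [3], [7].

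The closest earlier upper bound is that of Jenatton et al. [8], who study non-additive penalties with one step of lookahead. For smooth penalties, their perturbation term is $\mathcal O(\log T/T)$ times the largest prefix deviation of the benchmark. Under (2), this is $\mathcal O(T^{\omega-1}\log T)$. They also give a variational formula for the term. Inserting block averages into it yields the $K=1$ exponent, up to a logarithm, for their algorithm. We therefore claim little novelty for the $K=1$ upper bound. The new results are its tightness, the hierarchy for $K\ge2$, and the minimax rate.

**Scheduling with averages.** Gradient schedulers with one moving average are classical [9]. Neely [10] gives an $\mathcal O(\log T/T)$ rate for the running average under observed i.i.d. channel states. PACE also uses a running average, and has guarantees for ergodic, block-independent and restricted adversarial inputs [11]. These works do not study how regret depends on the number of averages.

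Several ingredients come from elsewhere. The windows (6) give the polynomial-decay averages of [12]. Mixtures of exponentials are a standard way to approximate power laws [13], and mixing averages of different lengths is used in gradient methods [14]. Doubly exponential grids and $\log\log T$ thresholds also occur in batched bandits [15], where the scarce resource is the number of batches. The proofs use standard Haar expansions and frequency responses of first-order filters.

## VII. Conclusion

For linear utilities with power-law bursts, the perturbation term in FairRIC's guarantee can be squared, and this is optimal. A single average cannot attain the minimax rate when $\omega>2/3$. Within the window family, no fixed number of averages can do so when $\omega\ge3/4$, while $\mathcal O(\log\log T)$ averages suffice. It remains open whether a natural dual rule outside this family can attain the rate with a constant number of stored values. We have not addressed the quantization error that nonlinear utilities incur in [1].

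## Appendix

### A. Preliminaries

Write $F=F_\alpha$. On the utility box, $F$ is $m$-strongly concave for some $m>0$, and $\nabla F(u)=u^{-\alpha}$ is Lipschitz. Also $F(\mathbf 1)=0$.

Let $\hat{\mathcal R}_T=F(\bar u(x^\star))-F(\bar z)$. The fractional iterates are deterministic. Hence $\frac1T\sum_tu_t(x_t)$ is an average of independent bounded vectors, with mean $\bar z$ and variance $\mathcal O(1/T)$. Jensen's inequality and smoothness give

$$\hat{\mathcal R}_T\le\mathbb E[\mathcal R_T]\le\hat{\mathcal R}_T+C/T. \tag{7}$$

For the lower bounds, put $\mathbf v=(1,-1)$ and $\xi(x)=x_{11}-x_{12}\in[-1,1]$. Each utility will be affine in $\xi(x)$. We regard it as the linear function whose coefficients of $x_{11}$ and $x_{12}$ are its values at $\xi=1$ and $\xi=-1$, and whose other coefficients are zero.

We will also use the following fact. If $|\sum_{t\in S}a_t|\le B|S|^\omega$ for all intervals $S$, then $|\bar a|\le BT^{\omega-1}$, and so

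$$\Big|\sum_{t\in S}(a_t-\bar a)\Big|\le2B|S|^\omega. \tag{8}$$

### B. Proof of Theorem 1

*Proof.* It suffices to give, for each of the two terms, a distribution on $\mathcal H_\omega$ that forces it.

*The term $T^{2\omega-2}$.* Take an integer $1\le W\le T/2$, a number $0<b\le1/2$ and a uniform sign $\sigma$. Set

$$u_t(x)=\begin{cases}\mathbf 1+b\,\xi(x)\mathbf v,&t\le W,\\ \mathbf 1+b\,\sigma\mathbf v,&t>W.\end{cases}$$

Let $r=W/T$ and $\psi(d)=F(\mathbf 1+d\mathbf v)$. The function $\psi$ is even and strongly concave.

The policy obtains $\psi\big(b(1-r+r\sigma X)\big)$, where $X$ is its average of $\xi(x_t)$ over the first phase. Since $X$ is independent of $\sigma$, its expected value is at most $\psi(b(1-r))$. The static choice $\xi=-\sigma$ obtains $\psi(b(1-2r))$. The expected regret is therefore at least

$$cb^2\big((1-r)^2-(1-2r)^2\big)\ge\tfrac c2\,b^2r.$$

Choose $W=\lfloor T/2\rfloor$ and $b=T^{\omega-1}/2$. Each slot deviates from the mean by at most $T^{\omega-1}$, so (2) holds at every $x$. The regret is $\Omega(T^{2\omega-2})$.

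For the remark in Sec. III, choose instead $W=\lfloor T^\omega/2\rfloor$ and $b=1/2$, with $T$ large. All interval deviations are at most $T^\omega$, and the regret is $\Omega(T^{\omega-1})$.

*The term $T^{-1/2}$.* Independent signs would violate (2) on short intervals, so we insert pauses. Set $\sigma_t=0$ if $|\sigma_{t-\ell}+\dots+\sigma_{t-1}|>B\ell^\omega$ for some $1\le\ell<t$. Otherwise let $\sigma_t$ be a fresh uniform sign.

Considering the last unpaused slot of an interval shows that $|\sum_{t\in S}\sigma_t|\le(B+1)|S|^\omega$. By Azuma's inequality, each slot is paused with probability at most $\sum_{\ell\ge1}2\exp(-B^2\ell^{2\omega-1}/2)$. Choose the constant $B$ so that this is at most $1/2$.

The sum $M=\sigma_{1:T}$ then has $\mathbb EM^2\ge T/2$. Conditional symmetry of the increments gives $\mathbb EM^4\le\sum_t(6(t-1)+1)\le3T^2$. By Hölder's inequality, $\mathbb E|M|\ge c\sqrt T$.

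Set $u_t(x)=\big(1+\sigma_t\xi(x)/(2B+2)\big)\mathbf 1$. By (8), this sequence lies in $\mathcal H_\omega$. The policy's mean utility is $\mathbf 1$, so its expected fairness is at most zero. The benchmark obtains at least $c|M|/T$. ☐

### C. Proof of Theorem 2

Let $\rho=T^{\zeta_K-1}$. Define $W_1>\dots>W_K$ by $W_l^\omega=(\rho T)^{1+\kappa+\dots+\kappa^{K-l}}$. By (1),

$$W_1^{2-2\omega}=1/\rho,\qquad W_l^\omega=\rho T\,W_{l+1}^{1-\omega}\ \ (l<K),\qquad W_K^\omega=\rho T. \tag{9}$$

Since $\zeta_K>2\omega-1$, we have $W_1<T$. For a scale $W\le T$, put

$$b=W^{\omega-1},\quad h_k=\min\{1,W/N_T^k\},\quad H=\sum_kw_kh_k,\quad Q=\sum_kw_kh_k^2.$$

Then $W/T\le H\le1$ and $H^2\le Q$. Let $\varrho=\rho/K^2$, which is the regret we aim to force. The first lemma finds an exposed scale.

**Lemma 1.** Some $W\in\{W_1,\dots,W_K\}$ satisfies $b^2H^2\ge\varrho Q$.

*Proof.* Suppose not. At scale $W_l$, let $k=k(l)$ maximize $w_kh_k^2$. Then $b^2H^2<(\rho/K)w_kh_k^2$. Using $H\ge w_kh_k$ gives

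$$w_{k(l)}<\rho W_l^{2-2\omega}/K\le1/K.$$

Using instead $H\ge W_l/T$ and $h_k\le1$ gives, for $l<K$,

$$w_{k(l)}>\frac{KW_l^{2\omega}}{\rho T^2}=K\rho W_{l+1}^{2-2\omega}>w_{k(l+1)}.$$

So the indices $k(1),\dots,k(K)$ are distinct, and all $K$ weights are below $1/K$. This contradicts $\sum_kw_k=1$. ☐

Next we compute the response of an average to a slowly growing oscillation. Let $t_0=\lceil T/2\rceil$ and $\chi_t=[t-t_0]_+/T$.

For a sequence on a subinterval of $[t_0,T]$, put $\|a\|_V=\max_t|a_t|+\sum_t|a_{t+1}-a_t|$. This norm is submultiplicative. For $W\ge2$ and any interval $S$ in the domain of $a$, summation by parts gives

$$\Big|\sum_{t\in S}a_te^{\mathrm ijt/W}\Big|\le CW\|a\|_V,\qquad j=1,2. \tag{10}$$

**Lemma 2.** Let $2\le W\le T$, let $N_t$ be a window schedule, and put $h=\min\{1,W/N_T\}$. For $t_0\le t\le T$, define $\gamma_t=\big(1+N_t(e^{\mathrm i/W}-1)\big)^{-1}$. Then

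$$\|\gamma\|_V\le Ch,\qquad\operatorname{Re}(\gamma_te^{\mathrm i\pi/4})\ge ch,\qquad-C/W\le\operatorname{Re}\gamma_t\le Ch^2.$$

Moreover, if $y_{t_0}=0$ and $y_{t+1}=y_t+(\chi_te^{\mathrm it/W}-y_t)/N_t$, then

$$|y_t-\chi_t\gamma_te^{\mathrm it/W}|\le ChW/T\qquad(t_0\le t\le T).$$

*Proof.* Concavity gives $N_T/2\le N_t\le N_T$. Since

$$|\gamma_t|^{-2}=1+4N_t(N_t-1)\sin^2\frac1{2W},$$

we have $ch\le|\gamma_t|\le Ch$.

The argument of $\gamma_t$ lies in $[-\pi/2-1/(2W),\,0]$. That of $\gamma_te^{\mathrm i\pi/4}$ therefore has absolute value below $\pi/3$, which proves the second bound. The third follows from $\operatorname{Re}\gamma_t=|\gamma_t|^2\big(1-N_t(1-\cos(1/W))\big)$ and $N_Th\le W$.

Let $\partial$ denote the forward difference. The sequence $\partial N_t$ is monotone and lies in $[0,2N_T/T]$, so $\|\partial N\|_V\le CN_T/T$. Also

$$\partial\gamma_t=-(e^{\mathrm i/W}-1)\,\gamma_t\gamma_{t+1}\,\partial N_t.$$

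This identity first gives $|\partial\gamma_t|\le Ch/T$, and hence $\|\gamma\|_V\le Ch$. By submultiplicativity it then gives $\|\partial\gamma\|_V\le Ch/T$. Since $\partial\chi_t=1/T$, we obtain $\|\partial(\chi\gamma)\|_V\le Ch/T$.

The error $r_t=y_t-\chi_t\gamma_te^{\mathrm it/W}$ satisfies $r_{t_0}=0$ and

$$r_{t+1}=(1-1/N_t)\,r_t-\partial(\chi\gamma)_t\,e^{\mathrm i(t+1)/W}.$$

Unrolling this recursion multiplies the $\tau$-th forcing term by $\prod_{\tau<s\le t}(1-1/N_s)$. These products are monotone in $\tau$ and lie in $[0,1]$, so their $V$-norm is at most 2. Now apply (10). ☐

*Proof of Theorem 2.* Let $\epsilon>0$ be a sufficiently small constant. The constants $c,C$ in the estimates below do not depend on $\epsilon$.

If $\varrho<\epsilon^{-4}\max\{T^{-1/2},T^{2\omega-2}\}$, the claim follows from Theorem 1. Assume the reverse inequality, and take $W$ from Lemma 1. By (9),

$$W^\omega\ge\varrho T\ge\epsilon^{-4}\sqrt T,\qquad W\le\epsilon^4T. \tag{11}$$

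It follows that $\sqrt T/W\le b$ and $\varrho\le bW/T\le T^{\omega-1}\le b$. Lemma 1 and $H^2\le Q$ give $\varrho\le b^2$. Set $A=\epsilon^2\varrho/(bH)$. Then

$$A\le\epsilon^2,\qquad AH\le\epsilon^2b,\qquad AbH=\epsilon^2\varrho,\qquad A^2Q\le\epsilon^4\varrho. \tag{12}$$

*Step 1: The instance.* Define

$$d_t=A\chi_t\cos\frac tW,\qquad\beta_t=\epsilon b\chi_t\cos\Big(\frac tW-\frac\pi4\Big),\qquad\xi_t=4(d_t-\beta_t).$$

Thus $|\xi_t|\le8\epsilon$ and $|\xi_{t+1}-\xi_t|\le C\epsilon/W$. With numbers $a_t$ still to be chosen, let

$$u_t(x)=\mathbf 1+\big(\beta_t+\xi(x)/4\big)\mathbf v+a_t\big(\xi(x)-\xi_t\big)\mathbf 1. \tag{13}$$

If $\xi(\hat x_t)=\xi_t$, then $z_t=\mathbf 1+d_t\mathbf v$. We enforce this by induction. It holds at $t=1$, where both sides are zero.

Put $\Delta_t=p_t^\top(\mathbf v/4+a_t\mathbf 1)$, or equivalently

$$a_t=\frac{\Delta_t+(p_{t,2}-p_{t,1})/4}{p_{t,1}+p_{t,2}}. \tag{14}$$

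Update (3) gives $\xi(\hat x_{t+1})=\tanh(\Delta_{1:t}/\eta_{1:t})$. With $\lambda_t=\operatorname{artanh}\xi_t$ and $\eta_{1:0}=0$, it therefore suffices to solve

$$\Delta_t=\eta_{1:t}(\lambda_{t+1}-\lambda_t)+(\eta_{1:t}-\eta_{1:t-1})\lambda_t. \tag{15}$$

The right side depends continuously on $\Delta_t$ through $\eta_{1:t}$.

By induction, $p_t=\mathbf 1+\mathcal O(\epsilon^2)$. Every trial value $\Delta_t\in[-1/8,1/8]$ then gives $|a_t|\le1/8$, utilities in $[1/2,3/2]$, and $c\le\|g_t\|_\infty\le C$. Hence $\eta_{1:t}\le C\sqrt t$ and $0\le\eta_{1:t}-\eta_{1:t-1}\le C/\sqrt t$.

Since $\lambda_t=0$ for $t\le t_0$, the right side of (15) has absolute value at most $C\epsilon\sqrt T/W\le C\epsilon b\le1/8$. The intermediate value theorem gives a solution in $[-1/8,1/8]$. The fractional iterates are deterministic, so the entire sequence can be fixed before play begins.

*Step 2: Steering costs little.* For every $t$ and every interval $S$,

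$$|\Delta_t|\le C\epsilon b,\qquad\Big|\sum_{t\in S}\Delta_t\Big|\le C\epsilon\sqrt T,\qquad\Big|\sum_{t\in S}\xi_t\Delta_t\Big|\le C\epsilon^2\sqrt T. \tag{16}$$

The first bound was just shown. The second follows from $\Delta_{1:t}=\eta_{1:t}\lambda_{t+1}$.

For the third, multiply (15) by $\xi_t$ and use

$$\xi_t(\lambda_{t+1}-\lambda_t)=\log\cosh\lambda_{t+1}-\log\cosh\lambda_t+\mathcal O(\epsilon^2/W^2).$$

We have $\log\cosh\lambda_t=\mathcal O(\epsilon^2)$, and $\eta_{1:t}$ is increasing. By summation by parts, the differences contribute $\mathcal O(\epsilon^2\sqrt T)$. The remainders contribute the same order because $W^2\ge T$. So does the last term of (15), because $|\xi_t\lambda_t|\le C\epsilon^2$.

*Step 3: The prices.* We have $\phi_t^k=\mathbf 1+\delta_t^k\mathbf v$, with $\delta_t^k=0$ for $t\le t_0$. For later $t$, Lemma 2 gives

$$\delta_t^k=A\chi_t\operatorname{Re}(\gamma_t^ke^{\mathrm it/W})+\mathcal O(Ah_kW/T),\qquad|\delta_t^k|\le CAh_k.$$

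Taylor expansion of (5) gives

$$p_{t,1}+p_{t,2}=2+\mathcal O(A^2Q),\qquad p_{t,2}-p_{t,1}=2\alpha\sum_kw_k\delta_t^k+\mathcal O(A^2Q).$$

Let $\Gamma_t=\sum_kw_k\gamma_t^k$, and read any term with a factor $\chi_t$ as zero for $t\le t_0$. By (14),

$$a_t=\frac{\Delta_t}2+o_t+r_t,\qquad o_t=\frac{\alpha A}4\chi_t\operatorname{Re}(\Gamma_te^{\mathrm it/W}),\qquad|r_t|\le C\Big(A^2Q+\frac{AHW}T\Big). \tag{17}$$

Put $Y=A-\epsilon be^{-\mathrm i\pi/4}$, so that $\xi_t=4\chi_t\operatorname{Re}(Ye^{\mathrm it/W})$. Then

$$-o_t\xi_t=s_t-\frac{\alpha A}2\chi_t^2\operatorname{Re}(\Gamma_tYe^{2\mathrm it/W}), \tag{18}$$

where

$$s_t=\frac{\alpha A}2\chi_t^2\Big(\epsilon b\operatorname{Re}(\Gamma_te^{\mathrm i\pi/4})-A\operatorname{Re}\Gamma_t\Big).$$

By Lemma 2, (12) and $W\ge\sqrt T$,

$$s_t\ge\chi_t^2(c\epsilon^3-C\epsilon^4)\varrho,\qquad|s_t|\le C(\epsilon^3\varrho+A^2/W)\le C\epsilon T^{\omega-1}. \tag{19}$$

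By (10), the oscillating term in (18) has interval sums of absolute value at most $CAH|Y|W$.

*Step 4: The regret.* By (11), (12) and $W/T\le H$,

$$AH|Y|W/T\le A^2H^2+\epsilon AbH\cdot W/T\le2\epsilon^4\varrho.$$

So the oscillating term in (18) has time average $\mathcal O(\epsilon^4\varrho)$. Since $|\xi_t|\le4|Y|$, the same is true of $r_t\xi_t$. It is also true of $\Delta_t\xi_t$, by (16) and (11). The time average of $\chi_t^2$ is bounded below by a positive constant. For small $\epsilon$, (19) therefore yields

$$-\frac1T\sum_ta_t\xi_t\ge G\doteq c\,\epsilon^3\varrho.$$

By (10), $|\bar\beta|\le CW^\omega/T$. Hence $\bar\beta^2\le CT^{2\omega-2}\le C\epsilon^4\varrho$.

The uniform assignment has $\xi(x)=0$. By (13) and the monotonicity and smoothness of $F$, its fairness is at least

$$F\big((1+G)\mathbf 1+\bar\beta\mathbf v\big)\ge2G-C(G^2+\bar\beta^2)\ge G.$$

The scheduler has $F(\bar z)=F(\mathbf 1+\bar d\mathbf v)\le0$. By (7), $\mathbb E[\mathcal R_T]\ge G$, which is the claimed bound.

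*Step 5: The instance lies in $\mathcal H_\omega$.* Call a sequence *tame* if its sum over each interval $S$ has absolute value at most $C\epsilon|S|^\omega$. Either of the following conditions suffices:

(a) Its entries are $\mathcal O(\epsilon T^{\omega-1})$.

(b) Its entries are $\mathcal O(\epsilon b)$ and its interval sums are $\mathcal O(\epsilon W^\omega)$.

For (b), use the first bound when $|S|\le W$ and the second otherwise.

The sequences $r_t$, $r_t\xi_t$ and $s_t$ satisfy (a), by (12), (17) and (19). The sequences $\Delta_t$ and $\Delta_t\xi_t$ satisfy (b), by (11) and (16). The sequences $\beta_t$ and $o_t$, and the oscillating term in (18), satisfy (b) by (10) and $AH\le\epsilon^2b$.

Thus $\beta_t$, $a_t$ and $a_t\xi_t$ are tame. For any fixed $x$, these are the only time-varying terms of (13), and their coefficients have absolute value at most one. For small $\epsilon$, (8) gives (2) at every $x$. ☐

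### D. Proof of Proposition 1

*Proof.* Put

$$\mu=\bar u(x^\star),\qquad e_t=u_t(x^\star)-\mu,\qquad\delta_t^k=\phi_t^k-\mu,\qquad q_t=p_t-\nabla F(\mu).$$

By (6),

$$\frac1{2n_k}\le w_k\le\frac1{n_k},\qquad\frac{w_k}{N_t^k}\le\frac1t. \tag{20}$$

*Step 1: A bound with a negative quadratic term.* Fix $k$ and omit it from the notation. For any sequence $y_t$,

$$\sum_{t=1}^T\big(y_t+N_t(y_{t+1}-y_t)\big)=\sum_{t=1}^T(1-N_t+N_{t-1})\,y_t+N_Ty_{T+1}.$$

The coefficients on the right are nonnegative and sum to $T$. For $y_t=\phi_t$, the left side is $T\bar z$. Apply Jensen's inequality, then the same identity with $y_t=F(\phi_t)$, and then smoothness:

$$\begin{aligned}TF(\bar z)&\ge\sum_t\Big(F(\phi_t)+N_t\big(F(\phi_{t+1})-F(\phi_t)\big)\Big)\\&\ge\sum_t\Big(F(\phi_t)+\nabla F(\phi_t)^\top(z_t-\phi_t)-C/N_t\Big).\end{aligned}$$

Strong concavity gives $F(\mu)\le F(\phi_t)+\nabla F(\phi_t)^\top(\mu-\phi_t)-\frac m2\|\delta_t\|^2$. Sum this over $t$, subtract the previous display, and average over $k$ with weights $w_k$. Using (20) and $e_{1:T}=0$, we obtain

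$$T\hat{\mathcal R}_T\le\mathcal R_T^x-\sum_tq_t^\top e_t-\frac m2\sum_{t,k}w_k\|\delta_t^k\|^2+CK\log(2T). \tag{21}$$

*Step 2: Epochs.* Partition $\{2,\dots,T\}$ from the right. If $T'$ is the last remaining slot, remove the last $L$ slots, where $L$ is the largest power of two not exceeding $T'/2$. Each removal reduces $T'$ by at least a quarter. Every slot of an epoch of length $L$ satisfies $t>L$. Slot 1 contributes $\mathcal O(1)$ to (21).

Fix an epoch $S$ of length $L$. Let $\|y\|_S^2=\sum_{t\in S}\|y_t\|^2$ and $E^2=\sum_kw_k\|\delta^k\|_S^2$. Then

$$\|\delta^k\|_S\le\sqrt{2n_k}\,E,\qquad\|q\|_S\le CE.$$

For a power of two $W\le L/2$, put $\nu=L/W$ and

$$D_W(y)^2=\sum_{t:\ t,\,t+W\in S}\|y_{t+W}-y_t\|^2.$$

We claim that, for every $l\le K$,

$$D_W(q)\le Cl\Big(\frac{\sqrt{n_l}}\nu+\frac1{\sqrt{n_l}}\Big)E,\qquad D_W(q)\le\frac{CK\sqrt L}\nu. \tag{22}$$

The second bound follows from $\|q_{t+1}-q_t\|\le CK/L$, a consequence of (20).

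For the first, start from $D_W(q)\le C\sum_kw_kD_W(\delta^k)$. The indices $k>l$ contribute at most $C\sum_{k>l}n_k^{-1/2}E\le Cn_l^{-1/2}E$.

For $k\le l$, we use the fact that all averages have the same input. Eliminating $z_t$ between their recursions gives

$$w_k(\delta_{t+1}^k-\delta_t^k)=\frac{w_k}{N_t^k}(\delta_t^l-\delta_t^k)+r_t(\delta_{t+1}^l-\delta_t^l),\qquad r_t=\frac{w_kN_t^l}{N_t^k}.$$

By (20), $0<r_t\le N_t^l/t\le\min\{1,\,1/L+1/n_l\}$. Each window grows by a factor in $[1,1+1/t]$ per slot, so $|r_{t+1}-r_t|\le1/L$. Sum over $W$ consecutive slots, and sum the last term by parts:

$$\begin{aligned}w_k\|\delta_{t+W}^k-\delta_t^k\|\le{}&\frac2L\sum_{s=t}^{t+W-1}\big(\|\delta_s^l\|+\|\delta_s^k\|\big)\\&+\Big(\frac1L+\frac1{n_l}\Big)\big(\|\delta_t^l\|+\|\delta_{t+W}^l\|\big).\end{aligned}$$

Minkowski's inequality and $n_k\le n_l$ give $w_kD_W(\delta^k)\le C(1/\nu+1/n_l)\sqrt{n_l}\,E$. Summing over $k\le l$ proves (22).

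*Step 3: Summing over scales.* Let $P_W$ replace a sequence on $S$ by its averages over consecutive blocks of length $W$. Then

$$q=P_Lq+\sum_{W=1,2,4,\dots,L/2}(P_W-P_{2W})q.$$

On each block of length $2W$, the sequence $(P_W-P_{2W})q$ equals plus or minus half the difference of the two half-block averages. By the Cauchy–Schwarz inequality, $\|(P_W-P_{2W})q\|_S\le D_W(q)$.

This sequence is constant on blocks of length $W$, so it has the same inner product with $e$ as with $P_We$. By (2), $\|P_We\|_S\le C\sqrt L\,W^{\omega-1}$. Treating $P_Lq$ in the same way, we get

$$\Big|\sum_{t\in S}q_t^\top e_t\Big|\le CL^{\omega-1/2}\Big(E+\sum_{\nu=2,4,\dots,L}\nu^{1-\omega}D_{L/\nu}(q)\Big).$$

Use the first bound of (22) with index $l$ when $\nu_{l-1}<\nu\le\nu_l$, and the second when $\nu>\nu_K$. The resulting sums are geometric, and $\Lambda\ge1$. Hence

$$\begin{aligned}\Big|\sum_{t\in S}q_t^\top e_t\Big|&\le C\Lambda L^{\omega-1/2}E+CK(L/\nu_K)^\omega\\&\le\frac m2E^2+C\Lambda^2L^{2\omega-1}+CK(L/\nu_K)^\omega.\end{aligned}$$

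The term $mE^2/2$ cancels this epoch's share of the negative term in (21). Since $2\omega-1>0$, the other terms sum geometrically over the epochs. Finally, apply (7). ☐

### E. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3(i).* The classes $\mathcal U_\omega$ increase with $\omega$, so it suffices to treat $\omega\ge3/4$. Take $\nu_l=n_l^{3/2}$. For $l\ge3$ we have $n_l=n_{l-1}^2$, and the $l$-th term of $\Lambda$ is

$$l\big(n_l^{1/2-3\omega/4}+n_l^{1-3\omega/2}\big)\le2l\,n_l^{-1/16}.$$

Thus $\Lambda\le C$. Also $\nu_K\ge T$ and $K\log(2T)\le C\sqrt T$. Proposition 1 and (4) give the claim. ☐

*Proof of Theorem 3(ii).* With $\rho$ and $W_l$ as in (9), take

$$n_l=(W_1/W_l)^{2-2\omega},\qquad\nu_l=T/W_l\qquad(1\le l\le K).$$

Then $n_1=1$. Each ratio $n_{l+1}/n_l$ is a positive power of $T$, so it is at least 2 for large $T$. Bounded values of $T$ are absorbed in the constant. By (9),

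$$\frac{\nu_l^{1-\omega}}{\sqrt{n_l}}=\sqrt\rho\,T^{1-\omega}\quad(l\ge1),\qquad\sqrt{n_l}\,\nu_{l-1}^{-\omega}=\sqrt\rho\,T^{1-\omega}\quad(l\ge2).$$

The remaining term is $\sqrt{n_1}\,\nu_0^{-\omega}=1\le\sqrt\rho\,T^{1-\omega}$. For fixed $K$ we therefore have $\Lambda^2T^{2\omega-1}\le C\rho T$, and $(T/\nu_K)^\omega=\rho T$. Apply Proposition 1 and (4). For $K=1$, (6) gives $N_t=t$, which is FairRIC. ☐

*Proof of Corollary 1.* Parts (i) and (ii) combine Theorems 1–3 with $\zeta_1=\omega/(2-\omega)$.

For (iii), note that $\zeta_1\le1/2$ exactly when $\omega\le2/3$. If $\omega<3/4$, then $\zeta_K\le1/2$ for some constant $K$.

Now let $\omega\ge3/4$. Alg. 1 gives sufficiency. For necessity, (1) gives $\zeta_K-(2\omega-1)\ge c\kappa^K$. By Theorem 2, regret $\mathcal O(T^{2\omega-2})$ requires

$$c\kappa^K\log T\le C+2\log K,$$

and hence $K=\Omega(\log\log T)$. ☐

### F. Proof of Theorem 4

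*Proof.* The proof of Proposition 1 uses only regularity at $x^\star$, so it applies to the constrained benchmark. The prices are bounded, and [6] gives $\mathcal R_T^x\le C\sqrt T$. The regret bound follows as in Theorem 3(i).

For the violation,

$$\mathbb E[\mathcal V_T]\le\Big\|\sum_t[f_t(\hat x_t)]_+\Big\|+\mathbb E\Big\|\sum_t\big(f_t(x_t)-f_t(\hat x_t)\big)\Big\|.$$

The first term is $\mathcal O(\sqrt T\log T)$ by [6]. The second is $\mathcal O(\sqrt T)$, since its summands are independent, bounded and centered.

The regret lower bound is Theorem 1 with $f_t=0$. For the violation lower bound, take constant utilities and $f_t(x)=\sigma_t\xi(x)$, with independent uniform signs $\sigma_t$. The uniform assignment is feasible in every slot. Every discrete decision has $\xi(x_t)=\pm1$, so $\sum_tf_t(x_t)$ is a simple random walk. Its expected positive part is $\Omega(\sqrt T)$. ☐
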